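# Towards Understanding How to Seed an Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract**

The members of a deep ensemble are usually initialized independently. We ask whether they should be, in the multi-view model of Allen-Zhu and Li, where the initialization decides which feature ("view") of each class a network learns. We leave the training unchanged and optimize over the joint distribution of the initial weights.

If every member has the standard Gaussian initialization, then independent seeds are asymptotically optimal among all couplings. If the neurons inside a member may be slightly correlated, then with two views per class, *two* networks remove all but a vanishing fraction of a single network's error. The transition occurs at correlation $1/\log m$, where $m$ is the width. With three or more views, no bounded ensemble achieves this. For $K$ networks and a large number $L$ of views, the best possible relative error is $\exp(-\frac KL(1+\Theta(\frac{\log L}{L})))$ whenever $\log L\le K\le1.9^L$.

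# 1 Introduction

A deep ensemble averages networks that share an architecture, a data set and a training algorithm. Allen-Zhu and Li [1] gave a model in which this provably helps. Each class has two views, and gradient descent learns only the one favored by the initialization. A fraction $\mu$ of the inputs show a single view, so one network has test error about $\mu/2$. An average of $\mathsf{polylog}(k)$ independently seeded networks, where $k$ is the number of classes, has error at most $0.001\mu$.

Independence looks wasteful here. Even with equally strong views, two networks learn the same view in half of the classes. Monte Carlo methods reduce such waste by coupling their samples [7], and coupling works for kernel models too. Orthogonal random features have lower variance than independent ones [18], and an antisymmetric pair of linearized networks cancels the effect of the initial function [19]. This suggests the following question.

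> **Our theoretical question:**
> We may choose the initial weights of $K$ networks jointly, without knowing the features. The networks are then trained separately in the ordinary way. How much better than independent seeds can we do?

## 1.1 Our Theoretical Results at a High Level

We consider $L$ equally strong views per class. Independent seeds then give test error about $(1-1/L)^K\mu$.

- (Standard initializations cannot be coordinated): no coupling of $K$ standard initializations improves on this asymptotically. The same holds whenever the neurons of a class, within each member, have correlation $o(1/\log m)$.
- (Two networks suffice for two views): add a common random vector to the neurons of one network, and subtract it from those of the other. If this creates correlation $\omega(1/\log m)$, the pair has error $o(\mu)$. It beats every fixed number of standard networks.
- (Two views are exceptional): for $L\ge3$, every ensemble of fixed size has error $\Omega(\mu)$.
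- (With many views, design is worth little): the best choice of $K$ seeds is worth $K(1+\Theta(\frac{\log L}{L}))$ independent ones, for $K$ up to $1.9^L$.

# 2 Our Methodology and Intuition

## 2.1 Why Negating the Seed Fails

Give a view $v$ the *score* $\max_r\langle w_r,v\rangle$, where $w_1,\dots,w_m$ are the initial neurons of its class. The view with the highest score is the one that is learned.

For $m=1$, negating the seed reverses the ranking of the views. For large $m$, it replaces the maximum of a Gaussian sample by minus its minimum, and these are nearly independent.

No other coupling does better. A given neuron attains the maximum with probability $1/m$. Negative correlation between two neurons can therefore remove only about $1/m^2$ of joint probability, so it must be spread over many of the $m^2$ pairs to matter. But the average absolute correlation between two orthonormal systems is at most $m^{-1/2}$.

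## 2.2 Why a Small Shift Works, and Where It Stops

The maximum of $m$ independent Gaussians fluctuates by only about $1/\sqrt{\log m}$. A common shift $u$ slightly above this scale makes $\langle u,v\rangle$ decide the ranking. One network then learns the top view, and its partner, shifted by $-u$, learns the bottom one.

A middle view cannot be selected so easily, because every score is a *convex* function of $v$. Given its competitors, a view loses in one network when it lies in a certain convex set. With many competitors these sets are large, and large convex sets are almost positively correlated under the Gaussian measure.

## 2.3 Relation to Earlier Work

The selection of views by scores is the discovery of [1]. Chidambaram, Wang, Wu and Ge [4] gave a shorter proof in a variant without Gaussian noise. Both assume i.i.d. Gaussian neurons, so Appendix A proves the version we need for arbitrary initial weights. Other routes to diverse features change the training, through Mixup [4] or through a loss shared by the members [8, 10]. We know of no earlier lower bound over all couplings of seeds, nor of a bounded ensemble with error $o(\mu)$ under unchanged training.

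Our probabilistic tools also have predecessors:

- The scale $1/\log m$ is classical for maxima of correlated Gaussians [9, 12].
- Theorem 1 is in the spirit of the positive association of extreme-value laws [11], although our couplings need not have a limit law.
- Theorem 3 uses the Ramsey argument familiar from scrambling families of orders [17].
- Theorem 4 rests on Royen's Gaussian correlation inequality [15]. Nakamura and Tsuji [13] extended it to centered sets by doubling and the central limit theorem, and a tilted extension appears in [5]. We include a short derivation of the form we need (Lemma E.1) and claim no novelty for that lemma.

# 3 Problem Setup

The integers $K\ge1$ and $L\ge2$ are fixed while $k\to\infty$. Logarithms are natural. "W.h.p." means with probability $1-e^{-\Omega(\log^2k)}$, and $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors in $k$.

## 3.1 Data Distribution

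The features $\{v_{i,\ell}\}_{i\in[k],\ell\in[L]}$ form a uniformly random orthonormal system in $\mathbb R^d$. This expresses that whoever chooses the seeds does not know them.

**Definition 3.1** (data). An example has a uniform label $y\in[k]$ and $P$ patches. It contains the $L$ views of $y$. It also contains each other feature independently with probability $s/k$, and we call those features *off-target*. Each contained feature $v$ occupies its own patch
$$x_p=z_vv+\sum_{v'}\alpha_{p,v'}v'+\xi_p,\qquad \xi_p\sim\mathcal N(0,\sigma_p^2I).$$
The remaining *background* patches are $\sum_{v'}\alpha_{p,v'}v'+\xi_p$ with $\xi_p\sim\mathcal N(0,\gamma^2k^2I/d)$. The Gaussian noises are independent, and the coefficients $\alpha_{p,v'}\in[0,\gamma]$ are arbitrary. Absent features have $z_v=0$.

- With probability $1-\mu$ the example is *multi-view*. Every view of $y$ has weight $z_v=1$, and off-target weights lie in $[0.2,0.4]$.
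- With probability $\mu$ it is *single-view*. One uniformly chosen view $v_{y,\hat\ell}$ has weight $1$, the other views of $y$ have weight $\rho$, and off-target weights lie in $[\Gamma/2,\Gamma]$.

For $L=2$ this is the distribution of [1] with one patch per feature and balanced views (their Assumption 4.1).

## 3.2 Learner Network

As in [1], the outputs are $F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\phi(\langle w_{i,r},x_p\rangle)$. The smoothed ReLU $\phi$ is given by $\phi(0)=0$ and $\phi'(z)=\min\{1,(z^+/\varrho)^3\}$.

Each member $F^{[j]}$ runs gradient descent on the cross-entropy loss over the same $N$ i.i.d. examples, with step size $\eta\le1$, for $T=\lceil k^{2.01}/\eta\rceil$ steps. The ensemble is $G=\frac1K\sum_jF^{[j]}$.

**Parameter 3.2.** We take $P=k^2$, $\gamma=k^{-1.5}$, $\rho=k^{-0.01}$, $\sigma_0=k^{-1/2}$ and $\log^2k\le s\le k^{0.1}$. In addition:

- $m$, $1/\varrho$ and $1/\Gamma$ are $\mathsf{polylog}(k)$, with $m\ge\log^8k$, $\varrho\le m^{-2}$ and $\Gamma\le1/\log k$;
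- $N$, $1/\mu$ and $d$ are $\mathsf{poly}(k)$, with $N\ge k^4$, $1/\mu\ge k^4$ and $d\ge k^{14}$;
- $\sigma_p\le m^{-2}d^{-1/2}$.

## 3.3 Seed Designs

Write $\Lambda_{i,\ell}=\max_r\langle w_{i,r},v_{i,\ell}\rangle$. Its initial value is the *score* of $v_{i,\ell}$. In each network, the view of class $i$ with the highest score *wins*.

**Definition 3.3** (design). A *design* is a joint distribution of nonzero initial neurons for the $K$ networks, independent of the features and the data. We require that w.h.p. all neurons have norm at most $2\sigma_0\sqrt d$ and all scores are at least $\sigma_0/\log k$.

A design has *coherence at most $\beta$* if w.h.p., for all $j,i,r,r'$,
$$\Big|\frac{\langle w^{[j]}_{i,r},w^{[j]}_{i,r'}\rangle}{\sigma_0^2d}-\mathbb 1_{r=r'}\Big|\le\beta .$$

The norm bound keeps the usual scale. The score bound says that no view is dead at the start, and $\log^2k$ ordinary Gaussian neurons per class guarantee it. Coherence places no restriction on the relation between different networks.

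The *standard* initialization draws all neurons of a network i.i.d. from $\mathcal N(0,\sigma_0^2I)$. Every coupling of standard initializations is a design of coherence $\widetilde O(d^{-1/2})$.

We measure a design by its relative test error
$$\mathsf{Err}=\frac1\mu\,\mathbb E\Pr_{(X,y)}\big[\exists i\ne y:\ G_i(X)\ge G_y(X)\big].$$
The expectation is over the features, the seeds and the training set.

# 4 Main Theorems and Explanations

**Theorem 1** (independent seeds are optimal). *Every design of coherence $o(1/\log m)$, and in particular every coupling of standard initializations, satisfies*
$$\mathsf{Err}\ge(1-1/L)^K-o(1).$$
*Independent standard initializations attain this bound.*

To do better, the members themselves must change. The change can leave the law of each individual neuron intact.

**Definition 4.1** (shifted design). Fix a $K\times K$ correlation matrix $\Sigma$ and $\beta\in(0,\frac12]$. For each class $i$, draw centered, jointly Gaussian vectors $u_i^{[1]},\dots,u_i^{[K]}$ with $\mathbb E\,u_i^{[j]}u_i^{[j']\top}=\Sigma_{jj'}\sigma_0^2I$. Independently, draw i.i.d. vectors $g^{[j]}_{i,r}\sim\mathcal N(0,\sigma_0^2I)$. Set
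$$w^{[j]}_{i,r}=\begin{cases}g^{[j]}_{i,r},& r\le\lceil m^{1/4}\rceil,\\ \sqrt{1-\beta}\,g^{[j]}_{i,r}+\sqrt\beta\,u_i^{[j]},&\text{otherwise.}\end{cases}$$

The unshifted neurons supply the score bound in Definition 3.3. The coherence is $\beta+\widetilde O(d^{-1/2})$.

**Theorem 2** (two networks suffice). *Take the shifted design with $K=2$, $u_i^{[2]}=-u_i^{[1]}$ and $\beta\log m\to\infty$. Then:*

- *(each member is ordinary): either network alone has $\mathsf{Err}=1-1/L\pm o(1)$;*
- *(the pair wastes nothing): the ensemble has $\mathsf{Err}=1-2/L\pm o(1)$.*

*In particular, for $L=2$ the expected test error is $o(\mu)$.*

Since $1-2/L<(1-1/L)^2$, the order $1/\log m$ in Theorem 1 is sharp. One might now expect $L$ networks to suffice for $L$ views. The next two theorems rule this out at any coherence.

**Theorem 3** (three or more views). *If $L\ge3$, every design has $\mathsf{Err}\ge2^{-2^{K+2}}-o(1)$.*

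**Theorem 4** (optimal error for many views). *There are absolute constants $C,L_0$ such that, for $L\ge L_0$:*

- *(no design does much better): if $K\le1.9^L$, every design has*
$$\mathsf{Err}\ge\exp\Big(-\frac KL\Big(1+\frac{C\log L}{L}\Big)\Big)-o(1);$$
- *(the second term is real): if $K\ge\log L$, some shifted design has*
$$\mathsf{Err}\le\exp\Big(-\frac KL\Big(1+\frac{\log L}{9L}\Big)\Big)+o(1).$$

For example, $L$ networks learn $L$ views per class, counted with repetition. For large $L$ they still miss about a $1/e$ fraction of the views, however they are seeded.

**Roadmap.** Appendices A and B reduce the test error to a Gaussian probability. Appendix C proves Theorem 1. Appendix D analyzes shifted designs, and Appendix E proves the lower bounds for arbitrary designs.

# 5 Discussion

In this model, correlation between members can help only when there is enough correlation within them. It then removes all repetition for two views, and very little for many.

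Our setting is narrower than that of [1] in three main ways. Views have equal strength, each feature occupies one patch, and training stops without waiting for the rare single-view examples to be memorized. All multi-view training examples are fitted, so the training error is at most $k^{-3}$. The $o(1)$ terms decay slowly, and we make no empirical claim. For fixed $L\ge3$ and $K\to\infty$, we leave open whether the best error decays exponentially in $K$ or faster.

# Appendix: Complete Proofs

## A Single Model: Training Follows the Scores

Consider one network. Put
$$c_{i,r,v}=\langle w_{i,r},v\rangle,\qquad \Phi_{i,\ell}=\sum_rc_{i,r,v_{i,\ell}}^+,\qquad \Phi_i=\sum_\ell\Phi_{i,\ell},\qquad \Lambda_i=\max_\ell\Lambda_{i,\ell}.$$
The coordinate $c_{i,r,v}$ is *own* if $v$ is a view of class $i$, and *foreign* otherwise. A view *trails* if $\Lambda^{(0)}_{i,\ell}\le(1-1/m)\Lambda_i^{(0)}$.

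**Lemma A.1.** *For every design, w.h.p. at step $T$ every class has $1.04\log k\le\Phi_i\le2.02\log k$, and every trailing view has $\Phi_{i,\ell}=\widetilde O(\sigma_0)$. Moreover, (A.1) and (A.2) below hold at step $T$ for all training examples, and w.h.p. for a fresh example.*

### A.1 The Sample and the Induction Hypothesis

By Chernoff bounds, the training set w.h.p. has these properties:

- Multi-view examples of each label form a $(1\pm1/k)/k$ fraction. Single-view examples form at most a $k^{-3}$ fraction.
- Each feature is off-target in at most a $2s/k$ fraction. It is off-target jointly with any given label in at most a $2s/k^2$ fraction.
- Each example has at most $2Ls$ off-target features.

By Gaussian tail bounds, w.h.p. each training noise $\xi$ has norm at most $1$, and has inner product at most $\log k/\sqrt d$ in absolute value with every feature and every other noise. Also, $|\langle w^{(0)}_{i,r},\xi\rangle|$ is at most $2\sigma_0\log k/m^2$ on feature patches and $2\log k/k$ on background patches. Finally, since the features are random, w.h.p. all $|c^{(0)}_{i,r,v}|\le2\sigma_0\log k$.

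One step changes $\langle w_{i,r},\xi\rangle$ by at most $\eta(1/N+\widetilde O(P/\sqrt d))=O(\eta k^{-4})$. The total change is therefore $o(1/k)$. Each neuron moves by $O(\eta TP)\le\sigma_0\sqrt d$, so fresh noise w.h.p. obeys the same bounds at step $T$, with $3$ in place of $2$.

**Induction Hypothesis A.2.** *Foreign coordinates satisfy $|c|\le3\sigma_0\log k$, own coordinates satisfy $c\ge-3\sigma_0\log k$, and every $\Phi_i\le2.02\log k$.*

This holds initially. We assume it at all steps before some $t\le T$, derive estimates for those steps, and recover it at step $t$ in Section A.4.

### A.2 Function Approximation and Gradients

Feature noise contributes at most $\gamma\sum_v|c_{i,r,v}|=\widetilde O(1/k)$ to a pre-activation. So, with $\epsilon=4\sigma_0\log k/m^2$,
$$\langle w_{i,r},x_p\rangle=\begin{cases}z_vc_{i,r,v}\pm\epsilon&\text{on the patch of }v,\\ \pm\widetilde O(1/k)&\text{on background patches.}\end{cases}\tag{A.1}$$
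Since $z^+-\varrho\le\phi(z)\le\min\{z^+,z^4/\varrho^3\}$ and $\phi\ge0$,
$$-o(1)\le F_i(X)-\sum_\ell z_{v_{i,\ell}}\Phi_{i,\ell}\le\widetilde O(\sigma_0).\tag{A.2}$$

Let $R_i=\mathbb 1_{y=i}-e^{F_i}/\sum_{i'}e^{F_{i'}}$, and let $\widehat{\mathbb E}$ denote the training average. On a multi-view example, a class $i\ne y$ has $e^{F_i}=O(k^{0.808})$ if one of its views is present, and $e^{F_i}=1+o(1)$ otherwise. Hence $\sum_{i\ne y}e^{F_i}=(1\pm o(1))k$, and
$$\theta_i:=k\,\widehat{\mathbb E}\big[R_i\mathbb 1\{\text{multi-view},\,y=i\}\big]=(1\pm o(1))\frac{k}{k+e^{\Phi_i}}.\tag{A.3}$$
If $\Phi_i\le1$, then more precisely $\theta_i=1\pm O(1/k)$.

For $i\ne y$ we have $0\le-R_i\le e^{F_i}/k$. Combining this with the sample frequencies and $(s/k)k^{-0.192}\le k^{-1.09}$ gives $\widehat{\mathbb E}|R_i|=O(1/k)$ and
$$\widehat{\mathbb E}\big[|R_i|\mathbb 1\{v\text{ present}\}\big]=\frac{\theta_i}{k}\mathbb 1\{v\text{ is a view of }i\}+O(k^{-1.09}).$$

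Now $\langle x_p,v\rangle$ is within $2\gamma$ of $z_v$ on the patch of $v$, and within $2\gamma$ of zero elsewhere. One step therefore changes $c=c_{i,r,v}$ by
$$\Delta c=\eta\,\widehat{\mathbb E}\big[R_iz_v\phi'(z_vc\pm\epsilon)\big]\pm\eta\,\mathcal E_i,\tag{A.4}$$
where
$$\mathcal E_i=O(k^{-2.5})(\theta_i+k^{-0.09})\,\phi'(\Lambda_i^++\epsilon)+\widetilde O(k^{-3.5}).$$
The first term of $\mathcal E_i$ comes from patches holding views of $i$. The second comes from all other patches, over which $\phi'$ sums to $\widetilde O(s\sigma_0^3+Pk^{-3})=\widetilde O(1/k)$. Consequently,
$$\text{own:}\quad\Delta c=\frac\eta k\Big[\theta_i\phi'(c\pm\epsilon)\pm O(k^{-0.09})\phi'(c^++\epsilon)\Big]\pm\eta\,\mathcal E_i,\tag{A.5}$$
$$\text{foreign:}\quad|\Delta c|\le\eta\big(\widetilde O(k^{-2.59})+\mathcal E_i\big).\tag{A.6}$$
Estimate (A.5) also holds with $\Lambda_{i,\ell}$ in place of $c$. For the lower bound, follow a maximizing neuron. For the upper bound, use that $\phi'$ is nondecreasing.

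### A.3 Three Stages

Fix a class $i$.

**Stage 1** lasts until the first step $t_1$ with $\Lambda_i\ge k^{-0.4}$. Here $\theta_i=1\pm O(1/k)$ and $\mathcal E_i=\widetilde O(k^{-3.5})$. Each $\Lambda_{i,\ell}$ starts at $\sigma_0/\log k$ or more, so $\epsilon/\Lambda_{i,\ell}=o(1/m)$. Inductively, (A.5) gives
$$\Delta\Lambda_{i,\ell}=\frac{\eta}{k\varrho^3}\Lambda_{i,\ell}^3\big(1\pm o(1/m)\big).$$
The relative change per step is $o(1/m)$. Hence for $t\le t_1$,
$$(\Lambda^{(t)}_{i,\ell})^{-2}=(\Lambda^{(0)}_{i,\ell})^{-2}-\frac{2\eta t}{k\varrho^3}\big(1\pm o(1/m)\big).$$
The left side is positive for the winner, so $\frac{2\eta t}{k\varrho^3}\le(1+o(1/m))(\Lambda_i^{(0)})^{-2}$. This gives $\eta t_1\le k^2$. For a trailing view it also gives $(\Lambda^{(t)}_{i,\ell})^{-2}\ge(\Lambda_i^{(0)})^{-2}/m$, so $\Lambda^{(t)}_{i,\ell}=\widetilde O(\sigma_0)$.

**Stage 2** lasts until the first step $t_2$ with $\Phi_i>1.05\log k$. Whenever $\Phi_i\le1.05\log k$, (A.3) gives $\theta_i=\Omega(k^{-0.05})$. Since $\mathcal E_i=O(k^{-2.5})$ and $\phi'(k^{-0.4})\ge k^{-1.2}$, every own coordinate $c\ge k^{-0.4}$ then satisfies
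$$\Delta c\ge\Omega(\eta k^{-1.05})\,\phi'(c).\tag{A.7}$$
So $\Lambda_i$ doubles within every $O(k^{1.85}/\eta)$ steps, and $\eta(t_2-t_1)=\widetilde O(k^{1.85})$.

**Stage 3** is the rest of training. The sum of $(c-k^{-0.4})^+$ over the own coordinates of class $i$ is within $o(1)$ of $\Phi_i$. It changes by $o(1)$ per step, and by (A.7) it cannot decrease while $\Phi_i\le1.05\log k$. Thus $\Phi_i\ge1.05\log k-o(1)$ and $\theta_i=O(k^{-0.05})$ throughout this stage.

Adding up the stages,
$$\eta\sum_{t\ge t_1}(\theta_i+k^{-0.09})=O(k^{1.96}),\qquad\eta\sum_{t\ge0}\mathcal E_i=O(k^{-0.54}).\tag{A.8}$$

### A.4 Closing the Induction

By (A.6) and (A.8), a foreign coordinate moves by $o(\sigma_0)$ in total. By (A.5), the bound in (A.6) also limits the decrease of an own coordinate while it is nonpositive. A step that crosses zero has size $O(1/k)$. This proves the first two parts of the hypothesis.

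Examples with $y\ne i$ contribute nonpositively to the main term of (A.4). Therefore
$$\Delta\Phi_i\le\eta mL\cdot O\big(e^{-\Phi_i}+k^{-2.5}\big).$$
All steps with $\Phi_i\ge2.015\log k$ together add $o(1)$. This proves the third part.

So the hypothesis holds through step $T$, and $t_2<T$. Finally, consider a trailing view after step $t_1$. While $\Lambda_{i,\ell}\le\Lambda_{i,\ell}^{(t_1)}+\sigma_0$, (A.5) and (A.8) bound its total increase by
$$\widetilde O(k^{0.96}\sigma_0^3)+O(k^{-0.54})=o(\sigma_0).$$
It therefore never leaves this range. Lemma A.1 follows. ∎

## B Ensemble: From Test Error to a Gaussian Problem

Fix a class $i$ and the seeds. Define
$$a_{j,r}=\frac{w^{[j]}_{i,r}}{\sigma_0\sqrt d},\qquad h_j(x)=\max_r\langle a_{j,r},x\rangle .$$
For i.i.d. $x_1,\dots,x_L\sim\nu:=\mathcal N(0,I_d)$, let
$$\mathsf{miss}=\Pr\Big[h_j(x_1)<\max_{\ell\ge2}h_j(x_\ell)\text{ for all }j\in[K]\Big].$$
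The neurons are nonzero, so $h_j(x_1)$ has no atoms.

**Lemma B.1.** *For every design, with $i$ and $\ell$ uniformly random,*
$$\mathsf{Err}=\Pr[v_{i,\ell}\text{ wins in no network}]\pm o(1)=\mathbb E[\mathsf{miss}]\pm o(1).$$

*Proof.* **Gaussian scores.** Generate $v_{i,1},\dots,v_{i,L}$ from $x_1,\dots,x_L$ by Gram–Schmidt. W.h.p. the Gram matrix of the $x_\ell$ is $d(I+\widetilde O(d^{-1/2}))$, and all $|\langle a_{j,r},x_\ell\rangle|=\widetilde O(1)$. The scores in network $j$ are then $\sigma_0\big(h_j(x_\ell)\pm\widetilde O(d^{-1/2})\big)$, and they are at least $\sigma_0/\log k$.

**Near ties are rare.** Let $\Pi$ project onto an $m$-dimensional subspace containing $a_{j,1},\dots,a_{j,m}$. Then $h_j(x)=\|\Pi x\|\,h_j(\Pi x/\|\Pi x\|)$. The two factors are independent, and $\log\|\Pi x\|$ has density $O(\sqrt m)$. So for $\ell\ne\ell'$, the probability that $h_j(x_\ell)$ and $h_j(x_{\ell'})$ are positive and within a factor $e^{2/m}$ is $O(m^{-1/2})$.

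With probability $1-o(1)$, therefore, the winner in each network $j$ is $\arg\max_\ell h_j(x_\ell)$, and all other views of class $i$ trail. This gives the second equality.

**Test error.** Apply Lemma A.1 to all members. On a multi-view example, w.h.p. $G_y\ge\log k$ and all other outputs are at most $0.81\log k$. Since $\mu\ge1/\mathsf{poly}(k)$, the events excluded by "w.h.p." contribute $o(1)$ to $\mathsf{Err}$.

Now take a single-view example, and suppose that all non-winning views of its class trail in every network.

- Suppose $v_{y,\hat\ell}$ wins in some network. Then (A.2) gives $G_y\ge(\log k)/K$, while all other outputs are at most $2.02\Gamma\log k+o(1)=O(1)$. The prediction is correct.
- Suppose it wins in none. Then $G_y=\widetilde O(\sigma_0+\rho)$. In network 1, each class $i'\ne y$ has an own coordinate of size at least $1/m$. With probability $1-(1-s/k)^{k-1}$, one of these $k-1$ views is present. Then $G_{i'}\ge\frac1K\phi(\frac{\Gamma}{2m}-\epsilon)=\widetilde\Omega(1)$, and the prediction is wrong. ∎

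## C Proof of Theorem 1

Independent standard seeds have independent uniform winners, so they attain the bound by Lemma B.1.

For the lower bound, fix a class and seeds satisfying the coherence inequality with $\beta=o(1/\log m)$. All estimates below are uniform over this choice. Let $Q$ be the standard Gaussian upper tail.

**Cross-correlations are small on average.** Let $A_j$ be the matrix with rows $a_{j,r}$. Then
$$\|A_jA_{j'}^\top\|_F^2=\langle A_j^\top A_j,A_{j'}^\top A_{j'}\rangle\le\|A_jA_j^\top\|_F\|A_{j'}A_{j'}^\top\|_F\le4m+\beta^2m^2 .$$
By Cauchy–Schwarz,
$$\frac1{m^2}\sum_{r,r'}|\langle a_{j,r},a_{j',r'}\rangle|\le\frac2{\sqrt m}+\beta=o(1/\log m).\tag{C.1}$$

**Each score is asymptotically Gumbel.** Define $b$ by $mQ(b)=1$. Then $b^2\sim2\log m$ and $e^{-b^2}=O(m^{-2}\log m)$. Since $\beta b^2\to0$, for each fixed $t$,
$$m\Pr[\langle a_{j,r},x_1\rangle>b+t/b]\to e^{-t}.\tag{C.2}$$

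We use the normal comparison lemma [9, Section 4.2]. For $m$ jointly Gaussian standard variables with correlations at most $\delta\le\frac12$ in absolute value, and thresholds at least $u>0$, the joint distribution function differs from the product of the marginals by $O(m^2\delta e^{-u^2/(1+\delta)})$.

Here that error is $O(\beta\log m)=o(1)$. So $b(h_j(x_1)-b)$ converges to the law with distribution function $\exp(-e^{-t})$.

**Interpolation.** Put $X_{j,r,\ell}=\langle a_{j,r},x_\ell\rangle$. Fix $B>0$, let $u=b-B/b$, and define
$$M_j=\max\{u,\max_rX_{j,r,1}\},\qquad M_j'=\max\{u,\max_{r,\,\ell\ge2}X_{j,r,\ell}\},$$
$$\chi_j=\min\{1,\,Bb\,(M_j'-M_j)^+\}.$$
If $\chi_j>0$, then view 1 loses in network $j$. So $\mathsf{miss}\ge\mathbb E\prod_j\chi_j(X)$.

The derivative $\partial_{j,r,\ell}\chi_j$ is at most $Bb$ in absolute value, and vanishes when that coordinate is below $u$. It is nonpositive for $\ell=1$ and nonnegative for $\ell\ge2$. We may treat $\chi_j$ as smooth. Indeed, mollifying at radius $\delta$ preserves these properties with $u-\delta$ in place of $u$, and we then let $\delta\to0$.

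Let $X'$ be independent of $X$, with the same law in each block $j$ but with independent blocks. Set $Z_\tau=\sqrt\tau X+\sqrt{1-\tau}X'$. Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb E\prod_j\chi_j(Z_\tau)=\sum_{j<j'}\sum_{r,r',\ell}\langle a_{j,r},a_{j',r'}\rangle\,\mathbb E\Big[\partial_{j,r,\ell}\chi_j\;\partial_{j',r',\ell}\chi_{j'}\prod_{j''\ne j,j'}\chi_{j''}\Big].$$
Both derivatives have the same index $\ell$, so every expectation on the right is nonnegative. Only negative inner products can therefore contribute negatively.

For such a pair, Slepian's inequality [16] says that the probability of both coordinates exceeding $u$ is at most the product of the two probabilities. By (C.2), this product is at most $(2e^B/m)^2$. By (C.1), the derivative is therefore at least
$$-K^2L\,(2Be^Bb)^2\cdot o(1/\log m)=-o(1).$$

Hence $\mathsf{miss}\ge\prod_j\mathbb E\chi_j-o(1)$. With i.i.d. Gumbel variables $\zeta_\ell$,
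$$\mathbb E\chi_j\to\mathbb E\min\big\{1,\,B(\max\{-B,\zeta_2,\dots,\zeta_L\}-\max\{-B,\zeta_1\})^+\big\}.$$
This limit tends to $1-1/L$ as $B\to\infty$. Lemma B.1 completes the proof. ∎

## D Shifted Designs

**Lemma D.1.** *Let $Y_1,\dots,Y_L\in\mathbb R^K$ be i.i.d. $\mathcal N(0,\Sigma)$. If $\beta\log m\to\infty$, the shifted design has*
$$\mathsf{Err}=\Pr\Big[Y_{1,j}<\max_{\ell\ge2}Y_{\ell,j}\text{ for all }j\Big]\pm o(1).$$

*Proof.* Condition on the features and set $Y_{\ell,j}=\langle u_i^{[j]},v_{i,\ell}\rangle/\sigma_0$, which has the stated law. In units of $\sigma_0$, the maximum of $\langle w^{[j]}_{i,r},v_{i,\ell}\rangle$ over the shifted neurons is
$$\sqrt{1-\beta}\,b+\sqrt\beta\,Y_{\ell,j}+O_{\Pr}(1/b),$$
with $b$ as in Appendix C. With probability $1-o(1)$ this exceeds $0.9\sqrt{\log m}$, while the maximum over the unshifted neurons is $(1+o(1))\sqrt{(\log m)/2}$. So the shifted neurons determine the score.

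Since $\sqrt\beta\,b\to\infty$, the winner in network $j$ is $\arg\max_\ell Y_{\ell,j}$ with probability $1-o(1)$. Now apply Lemma B.1. ∎

### D.1 Proof of Theorem 2

Here $Y_{\ell,2}=-Y_{\ell,1}$. One network selects the largest of $L$ i.i.d. Gaussians, and the other selects the smallest. View 1 is selected in these two disjoint cases, each of probability $1/L$. Lemma D.1, applied to each member and to the pair, gives both claims. ∎

### D.2 Proof of the Upper Bound in Theorem 4

Let $n=\lfloor\log L\rfloor$ and $\lambda=1/(n-1)$. Split the networks into $\lfloor K/n\rfloor$ independent blocks of size $n$, and leave the rest independent. Within a block, give $\Sigma$ the off-diagonal entries $-\lambda$, as for a regular simplex. Take $\beta=\frac12$.

Fix two networks in a block, and let $(Y,Y')$ be the corresponding coordinates of $Y_1$. By Slepian's inequality, a competitor lies below $(y,y')$ in both coordinates with probability at most $(1-Q(y))(1-Q(y'))$. So view 1 wins in both networks with probability at most $\mathbb E[f(Y)f(Y')]$, where $f=(1-Q)^{L-1}$.

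The region $\min\{y,y'\}<0$ contributes at most $2^{1-L}$. Elsewhere, the density of $(Y,Y')$ relative to two independent standard Gaussians is
$$\frac1{\sqrt{1-\lambda^2}}\exp\Big(-\frac{\lambda^2(y^2+y'^2)+2\lambda yy'}{2(1-\lambda^2)}\Big)\le\frac{e^{-\lambda yy'}}{\sqrt{1-\lambda^2}}.$$
Relative to a standard Gaussian, $Lf$ is the density of the maximum of $L$ such variables. That maximum exceeds $\sqrt{\log L}$ with probability tending to one, and $\lambda\log L\ge1$. For large $L$ we obtain
$$\mathbb E[f(Y)f(Y')]\le\frac{e^{-1}+o_L(1)}{L^2}+2^{1-L}\le\frac1{2L^2}.$$

By Bonferroni's inequality, a block misses view 1 with probability at most
$$1-\frac nL+\frac{n^2}{4L^2}=\Big(1-\frac n{2L}\Big)^2\le\exp\Big(-\frac nL\Big(1+\frac n{4L}\Big)\Big).$$
Each remaining network misses it with probability $1-1/L\le e^{-1/L}$. The blocks contain at least $K/2$ networks, and $n/8\ge(\log L)/9$ for large $L$. Multiplying these bounds and applying Lemma D.1 finishes the proof. ∎

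## E Arbitrary Designs

By Lemma B.1, it suffices to bound $\mathsf{miss}$ from below for fixed $h_1,\dots,h_K$.

### E.1 Proof of Theorem 3

Draw $n=2^{2^K}+1$ independent points from $\nu$. Every sequence of $q^2+1$ distinct reals has a monotone subsequence of length $q+1$ [6]. Applying this once for each $h_j$ leaves three points along which every $h_j$ is monotone. Under each $h_j$, the middle point loses to one of the other two.

There are fewer than $n^3$ ordered triples. A union bound therefore gives $\mathsf{miss}\ge n^{-3}\ge2^{-2^{K+2}}$ for $L=3$. Additional competitors only increase $\mathsf{miss}$. ∎

### E.2 Large Convex Sets Are Almost Positively Correlated

Royen's theorem [15] states that $\nu(A\cap B)\ge\nu(A)\nu(B)$ for origin-symmetric convex sets $A,B$. Iterating and integrating over level sets gives
$$\int\prod_jf_j\,d\nu\ge\prod_j\int f_j\,d\nu\quad\text{for even log-concave }f_j.\tag{E.1}$$
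Our sets are not symmetric. To handle them, define $\kappa(S)=\inf_{a\in\mathbb R^d}\int_Se^{\langle a,x\rangle}d\nu(x)$.

**Lemma E.1** (cf. [5, 13]). *If $S_1,\dots,S_K$ are closed convex sets with $\nu(S_j)>\frac12$, then $\nu(\bigcap_jS_j)\ge\prod_j\kappa(S_j)$.*

*Proof.* The origin is interior to $S_j$, since otherwise $S_j$ lies in a half-space of measure $\frac12$. So the integral defining $\kappa(S_j)$ tends to infinity with $\|a\|$, and its infimum is attained at some $a_j$. By stationarity,
$$f_j=\mathbb 1_{S_j}\,e^{\langle a_j,\cdot\rangle}/\kappa(S_j)$$
is a log-concave probability density relative to $\nu$ with mean zero.

For such a density $f$, define
$$(Df)(u)=\int f\Big(\frac{u+y}{\sqrt2}\Big)f\Big(\frac{u-y}{\sqrt2}\Big)\,d\nu(y).$$
This is the density relative to $\nu$ of $(X+X')/\sqrt2$, for independent $X,X'\sim f\,d\nu$. It is log-concave, because marginals of log-concave functions are log-concave [14]. With $a=-\sum_ja_j$, set
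$$I_n=\int e^{2^{n/2}\langle a,x\rangle}\prod_j(D^nf_j)(x)\,d\nu(x).$$
The lemma is the assertion $I_0\ge1$.

Write $I_n^2$ as an integral over $(x,x')$, and rotate to $u=(x+x')/\sqrt2$ and $y=(x-x')/\sqrt2$. The exponential factor depends only on $u$. For fixed $u$, each factor $(D^nf_j)(x)\,(D^nf_j)(x')$ is even and log-concave in $y$. So (E.1) gives $I_n^2\ge I_{n+1}$.

The law $f_j\,d\nu$ has mean zero, finite nonsingular covariance and a bounded Lebesgue density. Under these conditions, the densities of normalized sums converge uniformly to a Gaussian density [2, Section 19]. So for all large $n$, every $D^nf_j$ is bounded below on the unit ball by a positive constant independent of $n$. For some $c>0$ it follows that
$$I_0\ge I_n^{2^{-n}}\ge\big(c\,e^{-2^{n/2}\|a\|}\big)^{2^{-n}}\longrightarrow1.\qquad∎$$

**Lemma E.2.** *There is an absolute constant $C_0$ such that, if $\nu(S)=1-p$ with $0<p\le0.49$, then*
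$$\kappa(S)\ge\exp\big(-p-C_0p^2\log(1/p)\big).$$

*Proof.* Restricting the integral to $\{\langle a,x\rangle\ge0\}$ shows $\kappa(S)\ge\frac12-p$. This handles $p\ge1/24$.

For $p<1/24$, write $\langle a,x\rangle=\tau Y$ with $\tau\ge0$ and $Y$ standard Gaussian. Jensen's inequality gives $e^{\lambda\mathbb E[Y\mid S^c]}\le e^{\lambda^2/2}/p$ for every $\lambda>0$. Optimizing over $\lambda$ yields the standard bound [3]
$$\int_SY\,d\nu=-\int_{S^c}Y\,d\nu\ge-p\sqrt{2\log(1/p)}.$$
By Cauchy–Schwarz, $\int_S(Y^+)^2d\nu\ge\frac12-\sqrt{3p/2}\ge\frac14$. Using $e^z\ge1+z+\frac12(z^+)^2$,
$$\int_Se^{\tau Y}d\nu\ge1-p-\tau p\sqrt{2\log(1/p)}+\frac{\tau^2}8\ge1-p-4p^2\log(1/p).$$
Taking logarithms proves the claim. ∎

### E.3 Proof of the Lower Bound in Theorem 4

Given $x_2,\dots,x_L$, the sets
$$S_j=\{x:\ h_j(x)\le\max_{\ell\ge2}h_j(x_\ell)\}$$
are closed and convex, and $\mathsf{miss}=\mathbb E\,\nu(\bigcap_jS_j)$.

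Whatever $h_j$ is, $p_j=1-\nu(S_j)$ is distributed as the minimum of $L-1$ independent uniform variables on $[0,1]$. Thus $\mathbb Ep_j=1/L$ and $\mathbb Ep_j^2\le2/L^2$. Since $p^2\log(1/p)\le p^2\log L+p/L$,
$$\mathbb E\big[p_j^2\log(1/p_j)\big]\le\frac{3\log L}{L^2}.$$

Let $\mathcal G$ be the event that all $p_j\le0.49$. For $K\le1.9^L$ and large $L$,
$$\delta:=\Pr[\mathcal G^c]\le K\cdot0.51^{L-1}\le2\cdot0.969^L\le L^{-2}.$$
Apply Lemmas E.1 and E.2 on $\mathcal G$, and then Jensen's inequality conditionally on $\mathcal G$. This needs no information about the dependence among the $p_j$, and it gives
$$\mathsf{miss}\ge(1-\delta)\exp\Big(-\frac K{1-\delta}\Big(\frac1L+\frac{3C_0\log L}{L^2}\Big)\Big)\ge\exp\Big(-\frac KL\Big(1+\frac{C\log L}L\Big)\Big)$$
for an absolute constant $C$. ∎
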